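\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dng}[1]{{\sim}#1}
\newcommand{\dg}[1]{\mathrm{dg}(#1)}
\newcommand{\atom}[1]{\mathrm{atom}(#1)}
\newcommand{\head}[1]{\mathrm{h}(#1)}
\newcommand{\pbody}[1]{\mathrm{b}^+(#1)}
\newcommand{\nbody}[1]{\mathrm{b}^-(#1)}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\Nat}{\mathbb{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Graphical Bounds on the Number of Regular Models\\ of Finite and Infinite Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

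\begin{document}
\maketitle

\begin{abstract}
Trinh, Benhamou, Soliman and Fages proved that a finite ground normal logic program has at most \(3^{|U^+|}\) regular models, where \(U^+\) is a positive feedback vertex set of its dependency graph.
They conjectured that the base can be lowered to \(2\).
We prove this conjecture as a special case of a bound that needs no finiteness assumption on the ground program.
Let \(\tau\) be the least number of atoms meeting all cycles with an even, non-zero number of negative arcs.
Let \(\rho^*\) be the fractional packing number of the infinite backward paths with infinitely many negative arcs.
We obtain three main results:
1) a normal program for which \(\tau\) and \(\rho^*\) are finite has at most \(2^{\tau+\rho^*}\) regular models, and this is attained for all values of the two parameters;
2) no such bound exists with the integral packing number in place of \(\rho^*\), even for acyclic dependency graphs;
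3) for disjunctive programs, with negative arcs between the atoms of each head, there are at most \(3^{\tau+\rho^*}\) stable partial models, and the base \(3\) cannot be lowered even for the maximally defined ones.
The main tool is a min-max theorem for packing and covering infinite paths in signed directed graphs.

\medskip\noindent
\textbf{\textit{Keywords:}} logic programming, regular model, function symbols, abstract argumentation, feedback vertex set, infinite graph, fractional packing, model counting
\end{abstract}

\section{Introduction}

The dependency graph of a normal logic program restricts the number of models that the program can have.
For stable models~\cite{GL88} of finite programs, the role of cycles is well understood.
A program without negative cycles has a stable model~\cite{Fages94}, whereas having several stable models requires a positive cycle, i.e., a cycle with an even number of negative arcs~\cite{YY94,LZ04}.
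Sets of atoms that meet such cycles serve as backdoors for computing stable models~\cite{FS15}.
If \(U^+\) meets all positive cycles, there are at most \(2^{|U^+|}\) stable models~\cite{TB24}, in analogy with Aracena's bound for the fixed points of Boolean networks~\cite{Aracena08}.

Regular models~\cite{YY94} are the maximally defined stable partial models~\cite{Prz90,ELS97}.
They always exist for normal programs, and they correspond to the preferred extensions of abstract argumentation~\cite{Dung95,WCG09}.
Trinh, Benhamou, Soliman and Fages~\cite{TBSF24} bounded their number by \(3^{|U^+|}\) for finite ground programs, and by \(2^{|U^+|}\) for tight finite ground programs.
They conjectured that tightness is unnecessary, and they suggested studying programs whose ground instantiation is infinite.
Their later work extends the bound \(3^{|U^+|}\) to the stable partial models of function-free programs~\cite{TBSF25}, and characterizes the regular models of programs with function symbols as minimal stable trap spaces~\cite{TSFB26}.

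Cycles alone cannot give a bound in the infinite case.
The program \(p(X)\leftarrow\dng{p(s(X))}\) has two regular models and an acyclic dependency graph, so infinite paths must be counted as well.
Conditions on infinite paths are known to guarantee the existence or unicity of models, extensions and kernels~\cite{Fages94,Dung95,DW26}.
We are not aware of an earlier bound on the number of regular models in terms of such paths.

In this paper, we call a positive cycle with at least one negative arc a \emph{choice cycle}, and an infinite backward path with infinitely many negative arcs a \emph{choice ray}.
Let \(\tau\) be the least size of a set meeting all choice cycles, and let \(\rho^*\) be the fractional packing number of choice rays.
We show the following.
\begin{enumerate}
\item[1)] A normal program, finite or infinite, for which \(\tau\) and \(\rho^*\) are finite has at most \(2^{\tau+\rho^*}\) regular models (Theorem~\ref{thm:main}).
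For finite ground programs, \(\rho^*=0\) and \(\tau\le|U^+|\), so the conjecture of~\cite{TBSF24} follows.
The bound is attained for all values of \(\tau\) and \(\rho^*\), and it leads to an exact description of the graphs that force a unique regular model (Corollary~\ref{cor:sharp}).
\item[2)] The packing has to be fractional.
There is an infinite ground program with infinitely many stable models whose dependency graph has no cycle and no two disjoint choice rays (Theorem~\ref{thm:integral}).
\item[3)] A disjunctive program for which \(\tau\) and \(\rho^*\) are finite has at most \(3^{\tau+\rho^*}\) stable partial models, where the atoms of each head are joined by negative arcs.
Here the base \(3\) is optimal already for the maximally defined models of finite programs (Theorem~\ref{thm:disj} and Example~\ref{ex:disj}).
\end{enumerate}

The finite case of 1) has a short proof, because two regular models take opposite truth values along some choice cycle.
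In the infinite case they may do so along a choice ray instead, and no finite set meets all the tails of a ray.
We therefore prove a min-max theorem: \(\rho^*\) is exactly the number of vertices needed, in the worst case, to meet a \emph{finite} family of choice rays (Theorem~\ref{thm:minmax}).

Section~\ref{sec:prelim} fixes the definitions.
Section~\ref{sec:rays} proves the min-max theorem, and Section~\ref{sec:results} contains the results on programs.
Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

Until Section~\ref{sec:disj}, all programs are normal.
We write \(\Nat=\{0,1,2,\dots\}\), and \emph{disjoint} paths are always vertex-disjoint.

\subsection{Normal logic programs}

A \emph{ground program} \(P\) consists of a set \(\atom{P}\) of atoms and a set of rules.
A rule \(r\) has a head \(\head{r}\in\atom{P}\), a positive body \(\pbody{r}\subseteq\atom{P}\) and a negative body \(\nbody{r}\subseteq\atom{P}\).
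The atoms of the negative body are written with the negation symbol \(\sim\).
All these sets may be infinite.
A first-order program is identified with its ground instantiation over its Herbrand base.

For \(X\subseteq\atom{P}\), the reduct \(P^X\) consists of the rules \(\head{r}\leftarrow\pbody{r}\) with \(r\in P\) and \(\nbody{r}\cap X=\emptyset\).
Its least model is denoted by \(F_P(X)\).
The operator \(F_P\) is antimonotone, and its fixed points are the \emph{stable models}~\cite{GL88}.
Each atom \(a\in F_P(X)\) has an ordinal \emph{rank}, the stage at which it is first derived from \(P^X\).
Some rule of \(P^X\) with head \(a\) has all its body atoms in \(F_P(X)\) and of smaller rank.

We write a \emph{3-valued interpretation} \(I\colon\atom{P}\to\{\vt,\vf,\vu\}\) as the pair \((T_I,N_I)\), where \(T_I\) is the set of true atoms and \(N_I\supseteq T_I\) is the set of non-false atoms.
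As in~\cite{TBSF24}, \(I\le_s J\) means that \(I\) is at least as defined as \(J\) and agrees with it, i.e., \(T_J\subseteq T_I\) and \(N_I\subseteq N_J\).
Two interpretations \emph{conflict} at an atom if it is true in one of them and false in the other.

\begin{definition}
A 3-valued interpretation \((T,N)\) is a \emph{stable trap space} of \(P\) if \(T\subseteq F_P(N)\) and \(F_P(T)\subseteq N\).
It is a \emph{stable partial model} if \(T=F_P(N)\) and \(N=F_P(T)\).
A \emph{regular model} is a \(\le_s\)-minimal stable partial model.
\end{definition}

These notions agree with those of~\cite{TBSF24,TSFB26}.
Indeed, \((F_P(N),F_P(T))\) is the least 3-valued model of Przymusinski's reduct~\cite{Prz90} of \(P\) by \((T,N)\).
By antimonotonicity, the first condition says that \(F_P\) maps \(\{X\mid T\subseteq X\subseteq N\}\) into itself.
Every stable model is a regular model.

\subsection{Dependency graphs, choice cycles and choice rays}

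The \emph{dependency graph} \(\dg{P}\) is the signed directed graph on \(\atom{P}\) that has, for each rule \(r\), a positive arc from every atom of \(\pbody{r}\) to \(\head{r}\) and a negative arc from every atom of \(\nbody{r}\) to \(\head{r}\).
Arcs of both signs may join the same two atoms, so paths and cycles come with specified arcs.
They have no repeated vertices.
A cycle is \emph{positive} if its number of negative arcs is even, and a \emph{positive feedback vertex set} is a set meeting all positive cycles.
A \emph{ray} is a sequence \(v_0,v_1,\dots\) of distinct vertices with an arc from \(v_{n+1}\) to \(v_n\) for each \(n\).
A program is \emph{tight} if no cycle and no ray of its dependency graph consists of positive arcs only.

\begin{definition}\label{def:param}
Let \(G\) be a signed directed graph.
A \emph{choice cycle} is a cycle with an even, non-zero number of negative arcs.
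A \emph{choice ray} is a ray with infinitely many negative arcs.
We use four parameters, each of which may be \(\infty\).
\begin{itemize}
\item \(\tau(G)\) is the least size of a set of vertices meeting all choice cycles.
\item \(\rho(G)\) is the supremum of the sizes of finite families of disjoint choice rays.
\item \(\delta(G)\) is the same supremum for arbitrary rays.
\item \(\rho^*(G)\) is the supremum of the ratios \(p/q\), for integers \(p\ge0\) and \(q\ge1\), such that there are \(p\) choice rays, repetitions allowed, with every vertex lying on at most \(q\) of them.
\end{itemize}
For a program \(P\), we write \(\tau(P)\) for \(\tau(\dg{P})\), and likewise for the other parameters.
\end{definition}

Choice cycles are the directed bad even cycles of~\cite{FS15}.
Every positive feedback vertex set has at least \(\tau(G)\) elements.
It may need many more, since it must also meet the cycles without negative arcs.

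\begin{example}\label{ex:basic}
Let \(P_{k,\ell}\) consist of the rules \(a_i\leftarrow\dng{b_i}\) and \(b_i\leftarrow\dng{a_i}\) for \(1\le i\le k\), and \(p_j(X)\leftarrow\dng{p_j(s(X))}\) for \(1\le j\le\ell\), over one constant.
Its dependency graph is the disjoint union of \(k\) choice cycles and \(\ell\) choice rays, so \(\tau=k\) and \(\rho=\rho^*=\delta=\ell\).
Each component has two alternating truth assignments, and these combine into \(2^{k+\ell}\) stable models.
\end{example}

\section{Packing and covering choice rays}\label{sec:rays}

In this section only, we reverse all arcs, so that rays run forward.
For a finite family \(\mathcal R\) of rays, let \(\cov(\mathcal R)\) be the least size of a set of vertices meeting every member of \(\mathcal R\).
We start from a standard form of Menger's theorem for rays (see~\cite{Halin74,Reich26} for stronger results of this kind).

\begin{lemma}\label{lem:menger}
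Let \(H\) be a directed graph with finite out-degrees, and let \(A\) be a finite set of vertices.
If every set meeting all rays that start in \(A\) has at least \(k\) vertices, then there are \(k\) disjoint rays that start in \(A\).
\end{lemma}
\begin{proof}
For each \(n\), the vertices at distance at most \(n\) from \(A\) induce a finite graph \(H_n\).
Let \(B_n\) be the set of vertices at distance exactly \(n\).
Every ray from \(A\) begins with a path from \(A\) to \(B_n\) in \(H_n\).
Hence no set of fewer than \(k\) vertices meets all such paths, and Menger's theorem gives \(k\) disjoint ones.
Each has at least \(n\) arcs.
So the \(k\)-tuples of disjoint paths from \(A\) with exactly \(n\) arcs form a finite non-empty set for every \(n\).
These sets are linked by truncation, and K\H{o}nig's lemma gives \(k\) disjoint rays.
\end{proof}

The rays given by Lemma~\ref{lem:menger} may avoid all negative arcs, even when \(H\) is a union of choice rays.
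To prevent this, we force them to follow the given choice rays inside widely spaced windows.
This costs disjointness inside the windows.
We then average over the positions of the windows, in the spirit of the shifting technique for approximation schemes~\cite{Baker94}.

\begin{theorem}\label{thm:minmax}
For every signed directed graph \(G\),
\[
\rho^*(G)=\sup\{\cov(\mathcal R)\mid \mathcal R\text{ is a finite family of choice rays of }G\}.
\]
In particular, \(\rho^*(G)\) is an integer or \(\infty\).
\end{theorem}
\begin{proof}
If \(\mathcal R\) has \(p\) members and each vertex lies on at most \(q\) of them, then \(\cov(\mathcal R)\ge p/q\).
This proves one inequality.
For the other, let \(\mathcal R=\{R_1,\dots,R_m\}\) be a family of choice rays with \(\cov(\mathcal R)=k\ge1\), and let \(t\ge5\).
We construct \(tk\) choice rays such that every vertex lies on at most \(t+4k\) of them.
Letting \(t\to\infty\) then gives \(\rho^*(G)\ge k\).
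We write \(R_i(n)\) for the vertex at position \(n\in\Nat\) of \(R_i\).

\emph{Step 1: zones.}
Choose \(0=n_0<n_1<\cdots\) inductively, and put
\[
L_j=\{n\mid n_j\le n<n_{j+1}\},\qquad Z_j=\{R_i(n)\mid 1\le i\le m,\ n\in L_j\}.
\]
Given \(n_0,\dots,n_j\), take \(n_{j+1}\) so large that every \(R_i\) has a negative arc between two positions of \(L_j\), and no \(R_i(n)\) with \(n\ge n_{j+1}\) lies in \(Z_0\cup\dots\cup Z_{j-1}\).
This is possible because that union is finite and the \(R_i\) are choice rays.
Thus
\begin{equation}\label{eq:zones}
Z_j\cap Z_{j'}=\emptyset\quad\text{whenever }|j-j'|\ge2.
\end{equation}

\emph{Step 2: an auxiliary graph for each phase.}
Fix a phase \(\varphi\in\{0,\dots,t-1\}\).
The \emph{windows} are the intervals \(L_j\cup L_{j+1}\cup L_{j+2}\) with \(j\in\{\varphi,\varphi+t,\varphi+2t,\dots\}\).
The \emph{blocks} are the maximal intervals of \(\Nat\) that meet no window.
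Windows and blocks partition \(\Nat\) into finite intervals.

Take disjoint copies of \(R_1,\dots,R_m\), with vertices \((i,n)\).
Identify \((i,n)\) with \((i',n')\) whenever \(R_i(n)=R_{i'}(n')\) and \(n,n'\) lie in the same block.
Call the resulting graph \(H_\varphi\).
Its out-degrees are at most \(m\), and \(\pi(i,n)=R_i(n)\) maps it into \(G\), preserving arcs and signs.
Let \(A\) be the set of vertices represented by the pairs \((i,0)\).

The copy of each \(R_i\) is a ray of \(H_\varphi\) starting in \(A\).
If a set meets all these copies, its image under \(\pi\) meets all members of \(\mathcal R\), so it has at least \(k\) vertices.
By Lemma~\ref{lem:menger}, \(H_\varphi\) has \(k\) disjoint rays starting in \(A\).

\emph{Step 3: the projection of each of these rays contains a choice ray.}
Let \(Q\) be a ray of \(H_\varphi\) starting in \(A\).
Each arc of \(H_\varphi\) stays in one interval of the partition or leads to the next one, and each interval carries finitely many vertices.
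So \(Q\) passes through all the intervals in order.
Nothing is identified inside a window \(L_j\cup L_{j+1}\cup L_{j+2}\), so \(Q\) crosses the whole window along the copy of a single \(R_i\).
Choose a negative arc \(e\) of this \(R_i\) between two positions of \(L_{j+1}\).

Cut the walk \(\pi(Q)\) at this occurrence of \(e\).
A vertex before the cut lies either in \(Z_0\cup\dots\cup Z_{j-1}\), or on \(R_i\) before \(e\) and in \(Z_j\cup Z_{j+1}\).
A vertex after the cut lies either on \(R_i\) after \(e\) and in \(Z_{j+1}\cup Z_{j+2}\), or in some \(Z_{j'}\) with \(j'\ge j+3\).
By~\eqref{eq:zones}, and since \(R_i\) repeats no vertex, no vertex occurs on both sides of the cut.

Making one such cut for every window splits \(\pi(Q)\) into finite walks with pairwise disjoint vertex sets, joined by negative arcs.
Replace each of these walks by a path contained in it with the same ends.
The result is a choice ray of \(G\) contained in \(\pi(Q)\).

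\emph{Step 4: counting.}
We now have \(k\) choice rays for each of the \(t\) phases.
Let \(v\) be a vertex of some \(R_i\).
By~\eqref{eq:zones}, there is a \(j\) such that all positions at which \(v\) occurs in \(R_1,\dots,R_m\) lie in \(L_j\cup L_{j+1}\).
This interval meets a window of phase \(\varphi\) only if \(\varphi\) is congruent modulo \(t\) to one of \(j-2,j-1,j,j+1\).
For every other phase, it lies inside one block.
Then \(v\) has a single preimage in \(H_\varphi\), so it lies on at most one of the \(k\) rays of that phase.
Altogether, \(v\) lies on at most \(t+4k\) of the \(tk\) rays.
\end{proof}

\begin{corollary}\label{cor:delta}
For every signed directed graph \(G\), we have \(\rho(G)\le\rho^*(G)\le\delta(G)\).
The three numbers are equal if no ray of \(G\) consists of positive arcs only.
\end{corollary}
\begin{proof}
The first inequality is the case \(q=1\) of Definition~\ref{def:param}.
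Lemma~\ref{lem:menger}, applied to the union of a finite family \(\mathcal R\) of choice rays and the set of their first vertices, gives \(\cov(\mathcal R)\le\delta(G)\).
Theorem~\ref{thm:minmax} then gives the second inequality.
If no ray consists of positive arcs only, every ray is a choice ray, so \(\rho(G)=\delta(G)\).
\end{proof}

\section{Graphical analysis results}\label{sec:results}

We now return to the original direction of the arcs and apply Theorem~\ref{thm:minmax} to programs.

\subsection{Preparations}

For first-order programs, the next lemma follows from Lemma~3.1, Proposition~3.3 and Theorem~4.9 of~\cite{TSFB26}.
We include a direct proof that covers all ground programs.

\begin{lemma}[\cite{TSFB26}]\label{lem:trap}
Let \(P\) be a ground program.
For every stable trap space \(I\) of \(P\), there is a regular model \(K\le_s I\).
In particular, \(P\) has a regular model.
Moreover, any two distinct regular models conflict at some atom.
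\end{lemma}
\begin{proof}
If the pairs \((T_\alpha,N_\alpha)\) form a non-empty \(\le_s\)-chain of stable trap spaces, then \((\bigcup T_\alpha,\bigcap N_\alpha)\) is a stable trap space by antimonotonicity.
Zorn's lemma thus gives a \(\le_s\)-minimal stable trap space \(K=(T,N)\) with \(K\le_s I\).
Applying \(F_P\) to the inclusions \(T\subseteq N\), \(F_P(T)\subseteq N\) and \(T\subseteq F_P(N)\) shows that \((F_P(N),F_P(T))\) is a stable trap space too.
It is \(\le_s K\), so it equals \(K\), and \(K\) is a stable partial model.
Since all stable partial models are stable trap spaces, \(K\) is regular.
Existence follows by taking \(I=(\emptyset,\atom{P})\).

If two regular models \(I\) and \(J\) do not conflict, then \((T_I\cup T_J,N_I\cap N_J)\) is a 3-valued interpretation.
It is a stable trap space by antimonotonicity.
So some regular model \(K\) satisfies \(K\le_s I\) and \(K\le_s J\), which forces \(I=K=J\).
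\end{proof}

We locate the conflicts by walking backward through them.
For fixed points of Boolean networks, this is the usual way to find a positive cycle (see~\cite{Aracena08}).
Here we combine it with ranks, as in the well-supported models of~\cite{Fages94}.

\begin{lemma}\label{lem:walk}
Let \(D\) and \(D'\) be disjoint sets of vertices of a signed directed graph, not both empty, whose elements have ordinal ranks.
Suppose that each vertex of either set has an incoming negative arc from the other set, or an incoming positive arc from a vertex of smaller rank in its own set.
Then \(D\cup D'\) contains a choice cycle or a choice ray.
\end{lemma}
\begin{proof}
Select one such arc for each vertex, and follow the selected arcs backward from any vertex.
Ranks decrease along positive arcs, so this infinite walk uses negative arcs infinitely often.
If it repeats no vertex, it is a choice ray.
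Otherwise it eventually runs around one cycle forever, and that cycle has a negative arc.
The negative arcs are exactly the steps between \(D\) and \(D'\), so the cycle has an even number of them.
\end{proof}

\begin{lemma}\label{lem:conflict}
Let \(I\) and \(J\) be distinct regular models of a ground program \(P\).
Then \(I\) and \(J\) conflict at every atom of some choice cycle or choice ray of \(\dg{P}\).
\end{lemma}
\begin{proof}
Let \(D=T_I\setminus N_J\) and \(D'=T_J\setminus N_I\).
These sets are disjoint, and they are not both empty by Lemma~\ref{lem:trap}.
Give the atoms of \(D\) their ranks in \(F_P(N_I)=T_I\), and the atoms of \(D'\) their ranks in \(F_P(N_J)=T_J\).

Let \(a\in D\).
There is a rule \(r\) with head \(a\) such that \(\nbody{r}\cap N_I=\emptyset\) and \(\pbody{r}\) consists of atoms of \(T_I\) of smaller rank than \(a\).
Since \(a\notin N_J=F_P(T_J)\), there is an atom \(b\in\nbody{r}\cap T_J\) or an atom \(b\in\pbody{r}\setminus N_J\).
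In the first case, \(b\in D'\) and there is a negative arc from \(b\) to \(a\).
In the second, \(b\in D\), its rank is smaller, and there is a positive arc from \(b\) to \(a\).
The atoms of \(D'\) are treated symmetrically, so Lemma~\ref{lem:walk} applies.
\end{proof}

\subsection{Upper bound for the number of regular models}

The result that we improve is the following.

\begin{theorem}[Theorems 20 and 22 of~\cite{TBSF24}]\label{thm:old}
A finite ground program whose dependency graph has a positive feedback vertex set \(U^+\) has at most \(3^{|U^+|}\) regular models.
If it is also tight, it has at most \(2^{|U^+|}\).
\end{theorem}

We obtain the base \(2\) without tightness, we ignore the cycles that have no negative arc, and we allow infinite programs.

\begin{theorem}\label{thm:main}
Let \(P\) be a normal program, finite or infinite, such that \(\tau(P)\) and \(\rho^*(P)\) are finite.
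Then \(P\) has at most \(2^{\tau(P)+\rho^*(P)}\) regular models.
\end{theorem}
\begin{proof}
Let \(I_1,\dots,I_m\) be finitely many distinct regular models.
For each pair of them, use Lemma~\ref{lem:conflict} to select a choice cycle or choice ray along which they conflict.
The selected cycles are met by a set of \(\tau(P)\) atoms.
The selected rays form a finite family, so they are met by a set of at most \(\rho^*(P)\) atoms by Theorem~\ref{thm:minmax}.
Let \(W\) be the union of these two sets.
Any two of \(I_1,\dots,I_m\) conflict at an atom of \(W\).

We finish with Hansel's counting argument~\cite{Hansel64}.
Let \(C_i\) be the set of maps \(W\to\{\vt,\vf\}\) that agree with \(I_i\) wherever \(I_i\) is not \(\vu\).
The sets \(C_i\) are pairwise disjoint, so
\begin{equation}\label{eq:kraft}
m\le\sum_{i=1}^m|C_i|\le2^{|W|}\le2^{\tau(P)+\rho^*(P)}.
\end{equation}
As this holds for every finite set of regular models, the theorem follows.
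\end{proof}

In the finite case we get a weighted form of the conjecture of~\cite{TBSF24}.

\begin{corollary}\label{cor:finite}
Let \(P\) be a finite ground program, and let \(U\) be a set of atoms meeting all choice cycles of \(\dg{P}\), for instance a positive feedback vertex set.
Then
\[
\sum_{I\text{ regular}}2^{|\{a\in U\,\mid\, I(a)=\vu\}|}\le2^{|U|}.
\]
In particular, \(P\) has at most \(2^{|U|}\) regular models.
\end{corollary}
\begin{proof}
There are no rays, so we may take \(W=U\) in the middle inequality of~\eqref{eq:kraft}.
\end{proof}

By Corollary~\ref{cor:delta}, \(\rho^*(P)\) can always be replaced by \(\delta(P)\) in Theorem~\ref{thm:main}, and \(\delta(P)\) is often easy to bound from the syntax.
Suppose that the atoms have levels in \(\Nat\), such as term depths, with at most \(w\) atoms on each level.
Suppose also that the level of a body atom never exceeds that of the head by more than \(d\).
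Then every ray meets any \(d\) consecutive levels above its first atom, so \(\delta(P)\le wd\).
Hence there are at most \(2^{\tau(P)+wd}\) regular models when \(\tau(P)\) is finite.

The theorem also applies to argumentation frameworks of any cardinality.

\begin{corollary}
Suppose that the attack graph of an argumentation framework has \(k\) arguments meeting all cycles of even length, and has at most \(\ell\) disjoint rays, where \(k\) and \(\ell\) are finite.
Then the framework has at most \(2^{k+\ell}\) preferred extensions.
\end{corollary}
\begin{proof}
We use the standard translation~\cite{WCG09}.
For each argument \(a\), the program \(P\) has one rule with head \(a\), with empty positive body, and with the attackers of \(a\) as its negative body.
Then \(F_P(X)\) is the set of arguments not attacked by \(X\).
So \(T\) is a complete extension iff \(T\subseteq F_P(T)\) and \(T=F_P(F_P(T))\), i.e., iff \((T,F_P(T))\) is a stable partial model.
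The preferred extensions are the maximal complete extensions, and thus correspond to the regular models.
The graph \(\dg{P}\) is the attack graph with all arcs negative, so \(\tau(P)\le k\) and \(\rho^*(P)\le\ell\).
\end{proof}

\subsection{Sharpness and unicity}

Example~\ref{ex:basic} shows that Theorem~\ref{thm:main} is attained for all finite values of \(\tau\) and \(\rho^*\).
There is also a lower bound for each individual graph.

\begin{proposition}\label{prop:lower}
Suppose that a signed directed graph \(G\) contains \(k\) disjoint subgraphs, each of which is a choice cycle or a choice ray.
Then some ground program \(P\) with \(\dg{P}=G\) has at least \(2^k\) regular models.
\end{proposition}
\begin{proof}
Let \(S_1,\dots,S_k\) be these subgraphs, and let the atoms be the vertices of \(G\).
The \emph{literal} of an arc leaving \(b\) is \(b\) if the arc is positive, and \(\dng{b}\) if it is negative.
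For an atom \(a\) of \(S_i\), let \(\lambda_a\) be the literal of the arc of \(S_i\) that enters \(a\).
Add the rule \(a\leftarrow\lambda_a\), and the rule \(a\leftarrow\lambda_a,\lambda\) for the literal \(\lambda\) of every other arc entering \(a\).
For an atom \(a\) outside all \(S_i\), add \(a\leftarrow\lambda\) for the literal \(\lambda\) of every arc entering \(a\).
Then \(\dg{P}=G\).

Each \(S_i\) has two 2-valued assignments in which every atom \(a\) has the value of \(\lambda_a\).
Choose one for each \(i\), give the value \(\vu\) to all other atoms, and call the result \((T,N)\).
From an atom \(a\) of \(S_i\), walk backward along \(S_i\) to the first negative arc, say from \(b\) to \(c\).
If \(a\) is true, then \(b\notin N\).
So \(c\) is a fact of \(P^N\), and \(a\in F_P(N)\).
If \(a\) is false, then \(b\in T\).
So \(P^T\) has no rule for \(c\), and every rule for a later atom on the path from \(c\) to \(a\) needs the preceding atom.
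Hence \(a\notin F_P(T)\).
Thus \((T,N)\) is a stable trap space.
We obtain \(2^k\) pairwise conflicting stable trap spaces, and Lemma~\ref{lem:trap} gives \(2^k\) distinct regular models.
\end{proof}

Theorem~19 of~\cite{TBSF24} states that a finite ground program without positive cycles has a unique regular model.
Part (i) below extends it to an exact condition on arbitrary graphs.

\begin{corollary}\label{cor:sharp}
Let \(G\) be a signed directed graph.
\begin{enumerate}
\item[(i)] Every ground program with dependency graph \(G\) has exactly one regular model iff \(G\) has no choice cycle and no choice ray.
\item[(ii)] Suppose that \(\tau(G)\) is finite and that no ray of \(G\) consists of positive arcs only.
Then the numbers of regular models of the ground programs with dependency graph \(G\) have a finite maximum iff \(\rho(G)\) is finite.
In that case the maximum lies between \(2^{\rho(G)}\) and \(2^{\tau(G)+\rho(G)}\), so it equals \(2^{\rho(G)}\) when \(G\) has no choice cycle.
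\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds come from Theorem~\ref{thm:main} and Corollary~\ref{cor:delta}.
The lower bounds come from Lemma~\ref{lem:trap} and Proposition~\ref{prop:lower}.
\end{proof}

Theorem~\ref{thm:main} covers cycles but packs rays.
The next example shows that the fractional packing number of choice cycles cannot replace \(\tau\).

\begin{example}
Take \(2h\) atoms, where \(h\ge2\).
For each set \(S\) of \(h\) atoms and each \(a\notin S\), take the rule with head \(a\), empty positive body and negative body \(S\).
Every set of \(h\) atoms is a stable model, which gives \(\binom{2h}{h}>2^h\) models.
Every cycle has at least two atoms, so the fractional packing number of cycles is at most \(h\).
\end{example}

\subsection{Necessity of fractional packings}

For tight programs, \(\rho^*=\rho\) by Corollary~\ref{cor:delta}.
One might therefore hope to bound the number of regular models by a function of \(\tau\) and \(\rho\) in general.
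We show that this is impossible.

The construction simulates a tape of Boolean cells \(y_0,y_1,\dots\) on which only cell \(0\) may use negation.
An \emph{instruction} is one of the assignments
\[
y_0:=\neg y_1,\qquad y_0:=\neg y_0\wedge\neg y_1,
\]
or, for some \(j\ge1\), one of
\[
y_j:=y_{j-1},\qquad y_j:=y_j\vee y_{j-1},\qquad y_j:=y_j\wedge y_{j+1}.
\]
Sequences of instructions are executed from left to right, and powers denote repetition.
For \(0\le i\le k\), let \(w^k_i\) be the word \(0^i1^{k-i}\), seen as the content of cells \(1,\dots,k\).
Let \(\Lambda_k\) be the sequence that executes \(y_j:=y_{j-1}\) for \(j=k,\dots,1\), and then \(y_j:=y_j\vee y_{j-1}\) for \(j=2,\dots,k\).
If \(y_0=1\), then \(\Lambda_k\) produces \(w^k_0\).
If \(y_0=0\) and \(i<k\), it turns \(w^k_i\) into \(w^k_{i+1}\).

\begin{lemma}\label{lem:counter}
For each \(k\ge1\), there is a finite sequence \(\Theta_k\) of instructions, involving only cells \(0,\dots,k\), with the following properties.
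It begins with \(y_0:=\neg y_1\) and ends with an assignment to \(y_0\).
Started on \(w^k_i\), it ends with \(w^k_i\), and with \(y_0=1\) iff \(i=k\).
Consequently, \(A_k=\Theta_k\Lambda_k\) turns \(w^k_i\) into \(w^k_{(i+1)\bmod(k+1)}\).
\end{lemma}
\begin{proof}
The last statement follows from the others and the description of \(\Lambda_k\).
Let \(\Theta_1\) be the single instruction \(y_0:=\neg y_1\).
Given \(\Theta_k\), and hence \(A_k\), let \(B\) be the sequence
\[
A_k;\qquad y_0:=\neg y_1;\qquad y_j:=y_j\wedge y_{j+1}\ \text{ for }j=k,\dots,1;\qquad y_0:=\neg y_0\wedge\neg y_1.
\]
At the end of \(B\), we have \(y_0=1\) iff the conjunctions changed \(y_1\) from \(1\) to \(0\).

Start \(B\) on \(w^{k+1}_i\).
If \(i\le k\), then \(A_k\) produces \(w^{k+1}_{(i+1)\bmod(k+1)}\).
This word is non-decreasing, so the conjunctions do not change it, and \(B\) ends with \(y_0=0\).
If \(i=k+1\), then \(A_k\) produces \(1^k0\).
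The conjunctions restore \(0^{k+1}\), and \(B\) ends with \(y_0=1\).
So \(B\) permutes \(w^{k+1}_0,\dots,w^{k+1}_k\) cyclically and fixes \(w^{k+1}_{k+1}\).
Hence \(\Theta_{k+1}=B^{k+1}\) has the required properties.
\end{proof}

\begin{theorem}\label{thm:integral}
Consider the programs whose dependency graph has no cycle and no two disjoint choice rays.
They include
\begin{enumerate}
\item[(i)] a countable ground program, with finite rule bodies, that has infinitely many stable models;
\item[(ii)] for each \(k\ge1\), a finite first-order program, over one constant and one unary function symbol, that has at least \(k+1\) stable models.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Consider the left-infinite sequence of instructions
\[
\cdots e_2\,e_1\,e_0=\cdots A_3^{4}\,A_2^{3}\,A_1^{2},
\]
and call \(A_k^{k+1}\) its \(k\)-th \emph{stage}.
Instruction \(e_n\) transforms the tape of index \(n+1\) into the tape of index \(n\).
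The program \(P\) has atoms \(x_{n,j}\) for \(n,j\in\Nat\), standing for cell \(j\) of tape \(n\).
If \(e_n\) does not assign cell \(j\), then \(P\) has the rule \(x_{n,j}\leftarrow x_{n+1,j}\).
If it does, then the rule for \(x_{n,j}\) has the right-hand side of \(e_n\) as its body, with \(x_{n+1,j'}\) for \(y_{j'}\) and \(\sim\) for \(\neg\).
A disjunction is written as two rules.

\emph{The graph.}
Every arc goes from some tape \(n+1\) to tape \(n\), so there is no cycle.
Take two disjoint rays.
For all large \(n\), they visit one atom each of tape \(n\), in cells \(j_n\ne j'_n\).
From \(n\) to \(n+1\), a ray can change its cell only if \(e_n\) assigns that cell, and then by at most one.
So at most one of the two rays moves at each step, and the sign of \(j_n-j'_n\) never changes.
The ray in the higher cell therefore eventually avoids cell \(0\).
All negative arcs end in cell \(0\), so this ray is not a choice ray.

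\emph{The models.}
Fix \(i\in\Nat\), and start every stage with \(0^i111\cdots\) in cells \(1,2,\dots\).
At the start of stage \(k\), cells \(1,\dots,k\) hold \(w^k_{\min(i,k)}\).
By Lemma~\ref{lem:counter}, the stage ends with the same content in cells \(1,2,\dots\).
The first instruction of a stage overwrites \(y_0\) without reading it, so we may let each stage start with the value of \(y_0\) left by the stage executed before it.
This defines a run of the whole sequence.
Let \(M_i\) be the set of atoms whose cells hold \(1\) in this run.
The sets \(M_i\) are pairwise distinct.

An atom lies in \(M_i\) iff the body of one of its rules is true in \(M_i\).
Hence \(F_P(M_i)\subseteq M_i\).
Conversely, let \(x_{n,j}\in M_i\).
Choose \(k\ge\max(j,1)\) so large that stage \(k\) ends at a tape of index at least \(n\).
One of the \(k+1\) executions of \(A_k\) in this stage starts on \(w^k_k\).
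In that execution, the last instruction of \(\Theta_k\) sets \(y_0\) to \(1\).
Its rule has an empty positive body, so the corresponding atom is a fact of \(P^{M_i}\).
From this fact, the rules for \(\Lambda_k\) derive all of \(x_{n',0},\dots,x_{n',k}\), where \(n'\ge n\) is the tape at which the execution ends.

All later instructions involve only cells \(0,\dots,k\).
So for \(n''<n'\), each atom of \(M_i\) in these cells of tape \(n''\) has a rule in \(P^{M_i}\) whose body consists of atoms of \(M_i\) in these cells of tape \(n''+1\).
By downward induction on \(n''\), we get \(x_{n,j}\in F_P(M_i)\).
Thus every \(M_i\) is a stable model.

(ii) Use only the cells \(0,\dots,k\) and the periodic sequence \(\cdots A_kA_kA_k\).
Since \(A_k\) permutes the words \(w^k_i\) cyclically, there is a run ending with each of these \(k+1\) words.
In each of these runs, infinitely many executions of \(A_k\) start on \(w^k_k\).
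The arguments of (i) therefore apply.
Let \(\ell\) be the length of \(A_k\), and write \(x_{m\ell+r,j}\) as \(p_{r,j}(s^m(0))\) for \(0\le r<\ell\).
The program is then the ground instantiation of a finite one.
\end{proof}

\subsection{Upper bound for disjunctive programs}\label{sec:disj}

In a ground \emph{disjunctive} program, the head \(\head{r}\) is a finite non-empty set of atoms.
The graph \(\dg{P}\) has the usual arcs from the body of each rule to every atom of its head.
It also has negative arcs in both directions between any two distinct atoms of a head.

Order the truth values by \(\vf<\vu<\vt\), and order interpretations pointwise.
Negation exchanges \(\vt\) and \(\vf\) and fixes \(\vu\).
For a rule \(r\) and interpretations \(K\) and \(I\), put
\[
h_r(K)=\max_{a\in\head{r}}K(a),\qquad
\beta_r(K,I)=\min\bigl(\{K(b)\mid b\in\pbody{r}\}\cup\{\neg I(b)\mid b\in\nbody{r}\}\bigr),
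\]
with \(\min\emptyset=\vt\).
Following~\cite{Prz91}, \(I\) is a \emph{stable partial model} if it is minimal among the interpretations \(K\) that satisfy \(\beta_r(K,I)\le h_r(K)\) for all rules \(r\).
The 2-valued stable partial models are the stable models, and the \(\le_s\)-minimal ones are the \emph{M-stable models}~\cite{ELS97}.
For normal programs, the M-stable models are the regular models.

Theorem~4.18 of~\cite{TBSF25} bounds the number of stable partial models of a function-free normal program by \(3^{|U^+|}\).
We extend this bound to disjunctive and infinite programs.

\begin{theorem}\label{thm:disj}
Let \(P\) be a ground disjunctive program such that \(\tau(P)\) and \(\rho^*(P)\) are finite.
Then \(P\) has at most \(3^{\tau(P)+\rho^*(P)}\) stable partial models, and at most \(2^{\tau(P)+\rho^*(P)}\) stable models.
\end{theorem}
\begin{proof}
Let \(I\ne J\) be stable partial models.
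Put \(D=\{a\mid I(a)>J(a)\}\) and \(D'=\{a\mid I(a)<J(a)\}\).
We claim that every non-empty \(X\subseteq D\) receives a negative arc from \(D'\) or a positive arc from \(D\setminus X\).

Let \(K\) agree with \(J\) on \(X\) and with \(I\) elsewhere.
Since \(K<I\), some rule \(r\) has \(h_r(K)<\beta_r(K,I)\).
As \(\beta_r(K,I)\le\beta_r(I,I)\le h_r(I)\), the head of \(r\) contains an atom \(a\in X\).
As \(\beta_r(J,J)\le h_r(J)\), we have \(h_r(K)<h_r(J)\) or \(\beta_r(J,J)<\beta_r(K,I)\).
In the first case, some \(b\in\head{r}\) has \(K(b)<J(b)\), so \(b\in D'\) and \(b\ne a\).
In the second case, either some \(b\in\nbody{r}\) has \(I(b)<J(b)\), so \(b\in D'\), or some \(b\in\pbody{r}\) has \(J(b)<K(b)\), so \(b\in D\setminus X\).
In each case the arc from \(b\) to \(a\) proves the claim.

Consider the paths that begin with a negative arc from \(D'\) into \(D\) and continue with positive arcs inside \(D\).
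The set of atoms of \(D\) reached by no such path is empty, since otherwise it would contradict the claim.
Rank each atom of \(D\) by the length of a shortest such path to it, and rank \(D'\) symmetrically.
By Lemma~\ref{lem:walk}, \(I\) and \(J\) differ at every atom of some choice cycle or choice ray.

Now take finitely many stable partial models.
As in the proof of Theorem~\ref{thm:main}, there is a set \(W\) of at most \(\tau(P)+\rho^*(P)\) atoms to which they have pairwise distinct restrictions.
There are \(3^{|W|}\) possible restrictions, and \(2^{|W|}\) of them are 2-valued.
\end{proof}

Unlike regular models of normal programs, distinct M-stable models need not conflict.
For this reason the base \(3\) cannot be lowered for them.

\begin{example}\label{ex:disj}
Let \(P=\{a\vee b\leftarrow{};\ a\vee e\leftarrow\dng{c};\ c\leftarrow\dng{c}\}\).
Its two choice cycles pass through \(a\), so \(\tau(P)=1\).
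Every stable partial model has \(c=\vu\).
The remaining conditions are \(\max(a,b)=\vt\) and \(\max(a,e)\ge\vu\).
Their minimal solutions \((a,b,e)\) are
\[
(\vt,\vf,\vf),\qquad(\vu,\vt,\vf),\qquad(\vf,\vt,\vu).
\]
These are pairwise \(\le_s\)-incomparable, so all three are M-stable.
Hence \(k\) disjoint copies of \(P\) form a finite program without positive arcs that has \(\tau=k\) and exactly \(3^k\) M-stable models.
\end{example}

\section{Conclusion and perspectives}\label{sec:conclusion}

We have shown that a normal program with finite \(\tau\) and \(\rho^*\) has at most \(2^{\tau+\rho^*}\) regular models.
This proves the conjecture of~\cite{TBSF24} and extends it to programs with function symbols and to infinite argumentation frameworks.
The bound is attained, it has no analogue for integral packings of choice rays, and its base must be raised to \(3\) for the M-stable models of disjunctive programs.

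Two questions remain open.
The first is to characterize all graphs on which the number of regular models is bounded.
Corollary~\ref{cor:sharp} does so only when \(\tau\) is finite and no ray consists of positive arcs alone.
The second concerns programs with \(\tau=0\) and \(\rho=1\).
The programs of Theorem~\ref{thm:integral}(ii) use \(k+1\) cells, so they have \(\rho^*\le k+1\) and at least \(k+1\) regular models.
We do not know whether the number of regular models in this class can grow exponentially with \(\rho^*\).

\begin{thebibliography}{99}

\bibitem{Aracena08}
J.~Aracena.
Maximum number of fixed points in regulatory Boolean networks.
\emph{Bulletin of Mathematical Biology} 70, 2008.

\bibitem{Baker94}
B.~S.~Baker.
Approximation algorithms for NP-complete problems on planar graphs.
\emph{Journal of the ACM} 41, 1994.

\bibitem{Dung95}
P.~M.~Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and \(n\)-person games.
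\emph{Artificial Intelligence} 77, 1995.

\bibitem{DW26}
S.~Dyrkolbotn and M.~Walicki.
Parity-safe digraphs with countably many ends are kernel-perfect.
arXiv:2611.29786, 2026.

\bibitem{ELS97}
T.~Eiter, N.~Leone and D.~Sacc\`a.
On the partial semantics for disjunctive deductive databases.
\emph{Annals of Mathematics and Artificial Intelligence} 19, 1997.

\bibitem{Fages94}
F.~Fages.
Consistency of Clark's completion and existence of stable models.
\emph{Methods of Logic in Computer Science} 1, 1994.

\bibitem{FS15}
J.~K.~Fichte and S.~Szeider.
Backdoors to tractable answer set programming.
\emph{Artificial Intelligence} 220, 2015. arXiv:1104.2788.

\bibitem{GL88}
M.~Gelfond and V.~Lifschitz.
The stable model semantics for logic programming.
In \emph{Proc.\ ICLP/SLP}, 1988.

\bibitem{Halin74}
R.~Halin.
A note on Menger's theorem for infinite locally finite graphs.
\emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg} 40, 1974.

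\bibitem{Hansel64}
G.~Hansel.
Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de \(n\) variables.
\emph{Comptes Rendus de l'Acad\'emie des Sciences de Paris} 258, 1964.

\bibitem{LZ04}
F.~Lin and X.~Zhao.
On odd and even cycles in normal logic programs.
In \emph{Proc.\ AAAI}, 2004.

\bibitem{Prz90}
T.~C.~Przymusinski.
The well-founded semantics coincides with the three-valued stable semantics.
\emph{Fundamenta Informaticae} 13, 1990.

\bibitem{Prz91}
T.~C.~Przymusinski.
Stable semantics for disjunctive programs.
\emph{New Generation Computing} 9, 1991.

\bibitem{Reich26}
F.~Reich.
Menger's theorem for ends of digraphs.
arXiv:2604.09117, 2026.

\bibitem{TB24}
V.-G.~Trinh and B.~Benhamou.
Static analysis of logic programs via Boolean networks.
arXiv:2407.09015, 2024.

\bibitem{TBSF24}
V.-G.~Trinh, B.~Benhamou, S.~Soliman and F.~Fages.
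Graphical conditions for the existence, unicity and number of regular models.
In \emph{Proc.\ ICLP 2024}, EPTCS. arXiv:2502.09220, 2025.

\bibitem{TBSF25}
V.-G.~Trinh, B.~Benhamou, S.~Soliman and F.~Fages.
On the Boolean network theory of Datalog\(^\neg\).
arXiv:2504.15417, 2025.

\bibitem{TSFB26}
V.-G.~Trinh, S.~Soliman, F.~Fages and B.~Benhamou.
On the trap space semantics of normal logic programs.
arXiv:2601.03842, 2026.

\bibitem{WCG09}
Y.~Wu, M.~Caminada and D.~M.~Gabbay.
Complete extensions in argumentation coincide with 3-valued stable models in logic programming.
\emph{Studia Logica} 93, 2009.

\bibitem{YY94}
J.-H.~You and L.~Y.~Yuan.
A three-valued semantics for deductive databases and logic programs.
\emph{Journal of Computer and System Sciences} 49, 1994.

\end{thebibliography}
\end{document}
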